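# Efficient Online Sparse Regression on Ternary Features with a Dimension-Free Observation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online regression when the learner reads only a few of the $d$ features in each of $T$ rounds. For features in $\{-1,0,1\}$ with arbitrary correlations, we give a polynomial-time learner that reads $(2k)^{O(k)}\log^2T$ features per round. Its regret is $O(d^2\sqrt T)$ when the labels are a bounded $k$-sparse linear function plus bounded mean-zero noise. For arbitrary bounded labels, $(2k/\gamma)^{O(k/\gamma)}\log^2T$ features suffice to come within a factor $1+\gamma$ of the best such function, up to the same additive term. If the weights are integers of total size at most $k$, up to a known scale, then $O(k^2\log T)$ features suffice for fixed $\gamma$. Assuming that Clique has no randomized fixed-parameter algorithm, this last budget is optimal up to a constant factor, real weights require a budget exponential in $k$, and real-valued features admit no budget $f(k)\,\mathrm{polylog}(dT)$.

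## 1 Introduction

We return to the problem that Kale posed at COLT 2014 ([2]). A learner sees a few features of each example. In polynomial time, it must predict almost as well as the best $k$-sparse linear predictor under the squared loss. The paper we start from ([1]) shows that with $k$ observed features, regret $\mathrm{poly}(d)T^{1-\alpha}$ is impossible unless $NP\subseteq BPP$. Foster, Kale and Karloff ([3]) prove this for $O(k\log d)$ observed features. They ask which assumptions on the examples make the problem tractable.

The published answers we know restrict the correlations between features, through the restricted isometry property ([4]), linear independence or compatibility ([5], [6]). Algorithms without such restrictions enumerate the supports ([3], [7]). One can also learn a dense predictor and evaluate it from $b$ sampled features ([8], [9]). This adds variance of order $1/b$ in every round, so regret $T^{1-\alpha}$ requires $b$ polynomial in $T$.

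We show that for discrete features no restriction on correlations is needed. Our learner reads more features than those of [4]–[6], but the number is independent of $d$ and polylogarithmic in $T$. It has $\sqrt T$ regret under mean-zero noise, and it loses a factor $1+\gamma$ under arbitrary labels. We do not know whether this factor can be removed.

Up to scaling, the hard instances of [1] and [3] have ternary features and a perfect predictor with integer weights. For this class we determine the budget at which hardness ends: it is $\Theta(k^2\log T)$. The lower bound assumes that Clique is hard in the parameterized sense, which is stronger than $NP\not\subseteq BPP$. We get a corresponding tight result for the costly features of Zolghadr et al. ([10]).

Several ingredients are borrowed. The sampling estimator is from [8] and [9], and the decomposition of the weights into scales is that of Frank and Tardos ([11]). Using the level sets of one predictor as input to the next resembles [12]. The closest analogue of our positive result is in separable batch classification, where the $k^{O(k)}$ weight bound for threshold functions ([13]) and boosting ([14]) give sparse classifiers. Regression with real weights has no single margin, and our learner never sees a full example. The lower bound creates a gap by hashing, as in [15] and [16], and hides the label by secret sharing, as in [17].

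## 2 Model and Theorems

The learner is given $d$, $k\le d$ and $T\ge2$, and has a *budget* $b$. In round $t=1,\dots,T$ it:

- chooses a set of at most $b$ features, all at once;
- sees these coordinates of $x_t\in[-1,1]^d$;
- predicts $\hat y_t\in[-1,1]$;
- sees $y_t\in[-1,1]$ and loses $(\hat y_t-y_t)^2$.

The pair $(x_t,y_t)$ may depend on the past, but not on the learner's coins in round $t$. Write
$$\hat L=\sum_t(\hat y_t-y_t)^2,\qquad L(w)=\sum_t(w\cdot x_t-y_t)^2 .$$
A learner is *efficient* if it uses $\mathrm{poly}(d,T)$ time per round, with an exponent that does not depend on $k$. For our algorithms we count arithmetic operations.

The features are *ternary* if $x_t\in\{-1,0,1\}^d$. Every predictor $w$ satisfies $\|w\|_1\le1$. It is a *$k$-score* if also $kw\in\mathbb Z^d$, which makes it $k$-sparse. We say that $w$ *fits the labels* if $\mathbb E[y_t\mid\text{past},x_t]=w\cdot x_t$ for all $t$.

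The normalization in [1] is Euclidean. For ternary features with a known scale, it converts to ours by rescaling, at the cost of a $\mathrm{poly}(d)$ factor in the additive terms. The perfect predictor in the reduction of [1] then becomes a $k$-score.

**Theorem 2.1** *Let the features be ternary.*

1. *There is an efficient learner with budget $(2k)^{O(k)}\log^2T$ such that, if a $k$-sparse $w$ fits the labels,*
$$\mathbb E\hat L\le \mathbb E L(w)+O(d^2\sqrt T).$$
2. *For every $\gamma\in(0,1]$ there is an efficient learner with budget $(2k/\gamma)^{O(k/\gamma)}\log^2T$ such that, for arbitrary labels and every $k$-sparse $w$,*
$$\mathbb E\hat L\le(1+\gamma)\,\mathbb E L(w)+O(d^2\sqrt T).$$

**Theorem 2.2** *If the features are ternary and $w$ is restricted to $k$-scores, the two statements hold with budgets $O(k^2\log T)$ and $O(\gamma^{-2}k^2\log T)$ respectively, and with additive term $O(d\sqrt T)$.*

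All implied constants are absolute. Part 1 also bounds the regret against the best predictor in hindsight. Indeed, for every $w'$ with $\|w'\|_1\le1$,
$$L(w)-L(w')\le4\Big\|\sum_t(y_t-w\cdot x_t)x_t\Big\|_2,$$
and the right side has expectation at most $8\sqrt{dT}$.

The proofs only need the features in the support of $w$ to be ternary. Features that are multiples of $1/Q$ are covered by splitting them into signed binary digits and halving the labels. This replaces $k$ by $k\lceil\log_2(Q+1)\rceil$ in Theorem 2.1.

## 3 Proof

Rounding removes sampling noise when the possible predictions are well separated. With real weights they need not be. They do form well separated clusters, however, and the position inside a cluster is given by a single linear function of much smaller norm. So we first find the cluster and then repeat on a finer scale. The learner knows neither the clusters nor the relevant scales. It runs one regression for every scale and gives each the outputs of all coarser ones.

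### 3.1 Algorithm

The building block is a *unit* with radius $R$, accuracy $\varepsilon$ and a second radius $B$. It keeps vectors $u_t\in\mathbb R^d$ and $c_t$, initially zero, with $\|u_t\|_1\le R$ and $\|c_t\|_2\le B$. In round $t$ it does the following.

- It draws $\lceil2(R/\varepsilon)^2\ln T\rceil$ independent indices, choosing $i$ with probability $|u_t^{(i)}|/\|u_t\|_1$. It estimates $u_t\cdot x_t$ by the average of $\|u_t\|_1\,\mathrm{sign}(u_t^{(i)})\,x_t^{(i)}$. The estimate is $0$ if $u_t=0$.
- It receives a side vector $z_t$ and outputs $\hat g_t$, the sum of this estimate and $c_t\cdot z_t$.
- It receives a convex loss $\phi_t$, determined by $y_t$. It takes a projected gradient descent step on $(u_t,c_t)$ using the vector $\phi_t'(\hat g_t)\,(\tilde x_t,z_t)$.

Here $\phi_t'$ is a subgradient, and $\tilde x_t=d\,x_t^{(I_t)}e_{I_t}$ for one further independent uniform index $I_t$. The step size is given in Lemma 3.1.

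Put $g_t=u_t\cdot x_t+c_t\cdot z_t$ and $\xi_t=\hat g_t-g_t$. Then $\xi_t$ has conditional mean zero and $|\xi_t|\le2R$. By Hoeffding's inequality,
$$\Pr(|\xi_t|>\varepsilon)\le 2/T. \tag{1}$$

We now describe the learner of Theorem 2.1. Take $H=1$ for part 1 and $H=\lceil3/\gamma\rceil$ for part 2. Set
$$\eta=\frac1{100kH},\quad \beta=\eta^{-2},\quad N=k\beta^{H+1},\quad \Lambda=N^{k+1},\quad S=\lceil\log_\beta(\Lambda T)\rceil+H .$$
Let $\ell_\varepsilon(a)=\max(|a|-\varepsilon,0)^2$. There are $S+1$ units, all with $B=2^k$ and all sharing $I_t$.

- Unit $s\le S$ has accuracy $\varepsilon_s=\beta^{-s}$ and radius $\min(1,\Lambda\varepsilon_s)$. Its loss is $(a-y_t)^2$ in part 1 and $\ell_{2\varepsilon_s}(a-y_t)$ in part 2. Let $o_{s,t}$ be its output, clipped to $[-1,1]$ and rounded to the nearest multiple of $\varepsilon_s$.
- Unit $S+1$ has radius $0$, draws no indices, and has loss $(a-y_t)^2$. Its output, clipped to $[-1,1]$, is the prediction $\hat y_t$.
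- The side vector of unit $s$ has two parts for every $s'<s$. One is the number $o_{s',t}$. The other is the indicator vector of that number in the grid $\varepsilon_{s'}\mathbb Z\cap[-1,1]$.

All indices are drawn before any feature is seen. Their number is at most
$$b=S\lceil2\Lambda^2\ln T\rceil+1,$$
which is within the claimed budget. If $b>d$, we instead read all features and run gradient descent on the $\ell_1$ ball, with regret $O(\sqrt{dT})$. So assume $b\le d$. Each side vector has at most $2S$ nonzero entries, so with sparse storage the learner is efficient.

### 3.2 Analysis

We begin with a single unit. Its side vector is computed from $x_t$ and the coins of earlier units.

**Lemma 3.1** *Suppose $\|z_t\|_2\le Z$ and $|\phi_t'(\hat g_t)|\le G$. Use the step size $(R+B)/(G(d+Z)\sqrt T)$, and let $\mathcal E_0=(R+B)G(d+Z)\sqrt T$. For a fixed feasible pair $(u^*,c^*)$, put $g_t^*=u^*\cdot x_t+c^*\cdot z_t$. Then*
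$$\mathbb E\sum_t\phi_t(\hat g_t)\le\mathbb E\sum_t\phi_t(g_t^*+\xi_t)+\mathcal E_0. \tag{2}$$
*If $\phi_t(a)=(a-y_t)^2$ and $f_t=\mathbb E[y_t\mid\text{past},x_t]$, then also*
$$\mathbb E\sum_t(g_t-f_t)^2\le\mathbb E\sum_t(g_t^*-f_t)^2+\mathcal E_0. \tag{3}$$

*Proof.* Projected gradient descent from the origin, on a convex set inside a ball of radius $R'$ and with vectors of norm at most $G'$, has linear regret at most $R'G'\sqrt T$ at step size $R'/(G'\sqrt T)$ ([18]). Apply this and average over $I_t$, which is independent of $\hat g_t$ and $z_t$. We get
$$\mathbb E\sum_t\phi_t'(\hat g_t)(g_t-g_t^*)\le\mathcal E_0 .$$
Since $g_t-g_t^*=\hat g_t-(g_t^*+\xi_t)$, convexity gives (2).

For (3), condition on the past, $x_t$ and $z_t$. This fixes $g_t$ and $g_t^*$, and $\phi_t'(\hat g_t)$ has mean $2(g_t-f_t)$. Finally, $2(g_t-f_t)(g_t-g_t^*)\ge(g_t-f_t)^2-(g_t^*-f_t)^2$. ∎

Our units have $Z=\sqrt{2S}$ and $G=O(2^k\sqrt S)$, so $\mathcal E_0=O(4^kSd\sqrt T)$. Let $\mathcal E$ be this bound plus a sufficiently large constant. Since $k4^kS\le b\le d$, we have $k\mathcal E=O(d^2\sqrt T)$.

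Fix a $k$-sparse $w$. The following decomposition, from [11], is used only in the analysis.

**Lemma 3.2** *There is a sequence $w^0=w,w^1,\dots$ that reaches $0$ in at most $k$ steps, with $w^j=w^{j-1}-\lambda_jv^j$, where $\lambda_j>0$, the vector $v^j$ is integral and supported inside the support of $w$, and*
$$\lambda_j\le\|w^{j-1}\|_1\le kN^k\lambda_j,\qquad \|w^j\|_1\le k\lambda_j/N. \tag{4}$$
*The set $V_j=\{(w-w^j)\cdot x:\ x\text{ ternary}\}$ has at most $3^k$ points, and any two of them are at least $\lambda_j/2$ apart.*

*Proof.* Let $a=w^{j-1}/\|w^{j-1}\|_\infty$. By Dirichlet's approximation theorem, there are an integer $1\le q\le N^k$ and an integer vector $v^j$ with $\|qa-v^j\|_\infty\le1/N$. Take $\lambda_j=\|w^{j-1}\|_\infty/q$, which gives (4). Coordinates with $a^{(i)}\in\{0,\pm1\}$ are approximated exactly, so the support shrinks at every step.

The size bound holds because only $k$ coordinates of $x$ matter. Suppose $x$ and $x'$ give different points of $V_j$, and let $i\le j$ be the first index with $v^i\cdot x\ne v^i\cdot x'$. The $\lambda$'s decrease by (4), so the distance between the two points is at least
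$$\lambda_i-2\|w^i-w^j\|_1\ge\lambda_i(1-4k/N)\ge\lambda_j/2.\qquad∎$$

Let $J$ be the number of steps with $\lambda_j\ge1/(\Lambda T)$. By (4), $\|w^J\|_1\le1/T$.

Fix an offset $h\in\{1,\dots,H\}$. To each step $j\le J$ assign the unit
$$s_j=\lceil\log_\beta(1/\lambda_j)\rceil+h\in\{1,\dots,S\},$$
and let $\delta_j=\varepsilon_{s_j}$. Then $\lambda_j\beta^{-H-1}\le\delta_j\le\lambda_j/\beta$, so (4) gives
$$\|w^j\|_1\le\delta_j\le\lambda_j/\beta,\qquad\|w^{j-1}\|_1\le\min(1,\Lambda\delta_j). \tag{5}$$
Also $\lambda_{j+1}\le\lambda_j\beta^{-H-1}$. Hence $s_{j+1}\ge s_j+H+1$, and distinct pairs $(j,h)$ give distinct units.

Let $\rho_j=\delta_j/\eta$. Define $\mathrm{snap}_j(o)$ to be the point of $V_j$ within distance $\rho_j$ of $o$ if there is one, and $o$ otherwise. There is at most one such point, since $\rho_j\le\eta\lambda_j$. We compare the units with the predictions
$$p_{0,t}=w\cdot x_t,\qquad p_{j,t}=\mathrm{snap}_j(o_{s_j,t})+w^j\cdot x_t .$$

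Unit $s_j$ has a fixed feasible pair with $g_t^*=p_{j-1,t}$. The vector $u^*=w^{j-1}$ is feasible by (5). For $j=1$ take $c^*=0$. For $j>1$, the snapped value is linear in the side vector. It has coefficient $1$ on $o_{s_{j-1},t}$, and a correction of size at most $\rho_{j-1}\le\eta$ on each of at most $3^k(2/\eta+1)$ grid points. Thus $\|c^*\|_2^2\le1+3^k\le B^2$.

In the same way, unit $S+1$ has a feasible pair with $g_t^*=p_{J,t}-w^J\cdot x_t$. This is within $1/T$ of $p_{J,t}$. All the values $p_{j,t}$ lie in $[-2,2]$.

The next lemma is the main step. It shows that snapping removes the small errors that the loss $\ell$ ignores, and hardly enlarges the others.

**Lemma 3.3** *Let $1\le j\le J$, let $x$ be ternary, and let $o,y\in\mathbb R$ and $\delta'\ge0$. Put $p=\mathrm{snap}_j(o)+w^j\cdot x$ and $r=|w\cdot x-y|$. Then*
$$\ell_{\delta'}(p-y)\le(1+30\eta)\,\ell_{3\delta_j}(o-y)+10\eta r^2+r^2\,\mathbf 1[\delta'<r\le\beta\delta_j].$$

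*Proof.* Drop the index $j$ from $\delta_j,\rho_j,\lambda_j$. Let $F=(w-w^j)\cdot x\in V_j$ and $A=\sqrt{\ell_{3\delta}(o-y)}$. By (5),
$$|o-F|\le A+r+4\delta,\qquad|p-y|\le A+e,\quad\text{where } e=4\delta+|\mathrm{snap}_j(o)-o|\le2\rho .$$
If $|o-F|\le\rho$ and $r\le\beta\delta$, then $p=w\cdot x$, and the last term alone bounds the left side. We show that $e\le8\eta(A+r)$ in each remaining case.

- If $|o-F|\le\rho$ and $r>\beta\delta$, then $e\le2\rho=2\eta\beta\delta\le2\eta r$.
- If $o$ is farther than $\rho$ from all of $V_j$, then $e=4\delta=4\eta\rho$ and $A+r\ge\rho-4\delta\ge\rho/2$.
- If $o$ is within $\rho$ of a point of $V_j$ other than $F$, then $e\le2\eta\lambda$ and $A+r\ge\lambda/2-\rho-4\delta\ge\lambda/4$.

So $|p-y|\le(1+8\eta)A+8\eta r$. By Cauchy–Schwarz and $\eta\le1/100$,
$$(p-y)^2\le(1+16\eta)\big((1+8\eta)A^2+8\eta r^2\big)\le(1+30\eta)A^2+10\eta r^2.\qquad∎$$

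Clipping and rounding increase the distance to any $y\in[-1,1]$ by at most $\varepsilon_s$. So the output $\hat g_t$ of unit $s_j$ satisfies
$$\ell_{3\delta_j}(o_{s_j,t}-y)\le\ell_{2\delta_j}(\hat g_t-y). \tag{6}$$

**Part 1.** Here $f_t=w\cdot x_t$. Let $Q_j=\mathbb E\sum_t(p_{j,t}-f_t)^2$, so that $Q_0=0$. When $|\xi_t|\le\delta_j$, the right side of (6) at $y=f_t$ is at most $(g_t-f_t)^2$. The left side is always at most $4$. Hence (1) and (3) give
$$\mathbb E\sum_t\ell_{3\delta_j}(o_{s_j,t}-f_t)\le Q_{j-1}+\mathcal E .$$
Apply Lemma 3.3 with $y=f_t$ and $\delta'=0$, so that $r=0$. It gives $Q_j\le(1+30\eta)(Q_{j-1}+\mathcal E)$, and therefore $Q_J=O(k\mathcal E)$. Applying (3) to the last unit, we obtain
$$\mathbb E\hat L-\mathbb EL(w)=\mathbb E\sum_t(\hat y_t-f_t)^2\le Q_J+\mathcal E=O(d^2\sqrt T).$$

**Part 2.** Let $r_t=|w\cdot x_t-y_t|$, $L^*=\mathbb EL(w)$ and $\delta_{J+1}=0$. This time let
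$$Q_j=\mathbb E\sum_t\ell_{\delta_{j+1}}(p_{j,t}-y_t).$$
Then $Q_0\le\mathbb E\sum_tr_t^2\,\mathbf 1[r_t>\delta_1]$. We have $\ell_{2\delta}(a+\xi)\le\ell_\delta(a)$ whenever $|\xi|\le\delta$. So (6), (2) and (1) give
$$\mathbb E\sum_t\ell_{3\delta_j}(o_{s_j,t}-y_t)\le Q_{j-1}+\mathcal E .$$
Lemma 3.3 with $\delta'=\delta_{j+1}$ now yields
$$Q_j\le(1+30\eta)(Q_{j-1}+\mathcal E)+10\eta L^*+\mathbb E\sum_tr_t^2\,\mathbf 1[\delta_{j+1}<r_t\le\beta\delta_j].$$
The intervals $(\delta_1,\infty)$ and $(\delta_{j+1},\delta_j]$ partition the positive reals. So a residual is charged a second time only if it lies in some $(\delta_j,\beta\delta_j]$. Unrolling the recursion,
$$Q_J\le(1+30\eta)^k\big((1+10\eta k)L^*+W_h+k\mathcal E\big),\qquad W_h=\mathbb E\sum_t\sum_{j\le J}r_t^2\,\mathbf 1[\delta_j<r_t\le\beta\delta_j].$$

Distinct pairs $(j,h)$ give distinct units, and hence disjoint intervals $(\delta_j,\beta\delta_j]$. Therefore $\sum_hW_h\le L^*$. The learner does not depend on $h$, so we may choose $h$ with $W_h\le L^*/H$. The coefficient of $L^*$ is then at most
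$$e^{0.3/H}(1+1.1/H)\le e^{1.4/H}\le1+\gamma .$$
The last unit has $\xi_t=0$, so (2) gives $\mathbb E\hat L\le Q_J+\mathcal E$. This proves Theorem 2.1. ∎

### 3.3 Scores

For Theorem 2.2, multiply labels and predictions by $k$. The predictor becomes an integer vector of $\ell_1$ norm at most $k$, so its predictions $f_t$ are integers. We use one unit with $R=k$, $B=0$ and no side vector. For both losses below, $G=O(k)$ and $\mathcal E_0=O(k^2d\sqrt T)$. By (1), rounds with $|\xi_t|>\varepsilon$ contribute $O(k^2)$ in total. Dividing by $k^2$ at the end gives the additive term $O(d\sqrt T)$.

For part 1, take $\varepsilon=1/4$ and the squared loss, and predict the integer nearest to $\hat g_t$. If $|\xi_t|\le1/4$ and $\hat y_t\ne f_t$, then $|g_t-f_t|\ge1/4$, and so
$$|\hat y_t-f_t|\le|g_t-f_t|+3/4\le4|g_t-f_t|.$$
The claim follows from (3) with $g^*_t=f_t$.

For part 2, take $\varepsilon=\gamma/30$ and $\kappa=1/(1-2\varepsilon)\le1+3\varepsilon$. Let $\Psi$ be the continuous function that equals $i$ on $[i-\varepsilon,i+\varepsilon]$ for each integer $i$ and has slope $\kappa$ elsewhere. Predict by rounding $\Psi(\hat g_t)$ to a neighboring integer at random, without bias. The expected loss is $q(\Psi(\hat g_t))$, where $q$ is the piecewise linear interpolation of $i\mapsto(i-y_t)^2$ on the integers.

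The function $q$ is convex, and is minimized at an integer $n$ nearest to $y_t$. Give the unit the loss
$$\phi_t(a)=q(\theta(a)),\qquad\theta(a)=n+\kappa\,\mathrm{sign}(a-n)\max(|a-n|-\varepsilon,0).$$
It is convex on each side of $n$ and minimal at $n$, so it is convex. Since $\Psi(a)$ lies between $n$ and $\theta(a)$, the expected loss is at most $\phi_t(\hat g_t)$.

By (2), it remains to show that $\phi_t(f_t+\xi)\le(1+\gamma)r^2$ for $|\xi|\le\varepsilon$, where $r=|f_t-y_t|$. If $f_t=n$, the left side is $r^2$. Otherwise $r\ge1/2$ and $|f_t-n|\le2r$. The point $\theta(f_t+\xi)$ lies between $n$ and $f_t+\tau$, where $\tau=(\kappa-1)(f_t-n)$ and $|\tau|\le6\varepsilon r$. The value $q(a)$ exceeds $(a-y_t)^2$ by at most the distance from $a$ to $\mathbb Z$. Therefore
$$\phi_t(f_t+\xi)\le(r+|\tau|)^2+|\tau|\le(1+30\varepsilon)r^2 .\qquad∎$$

## 4 Showing Impossibility when the Budget is Smaller

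We next ask whether these budgets can be lowered, and whether discreteness is needed. We use the following randomized form of $FPT\ne W[1]$.

**Clique hypothesis.** There is no constant $C$ such that, for every fixed $K$, a bounded-error randomized algorithm decides in time $O_K(n^C)$ whether an $n$-vertex graph has a $K$-clique.

**Theorem 4.1** *Assume the Clique hypothesis. Let $\alpha>0$, let $\delta(k)\to0$, and let $f$ be any function. In each of the following settings, no efficient learner has expected loss $\mathrm{poly}(d)T^{1-\alpha}$ for all $d,k,T$, even on i.i.d. examples with $y_t=w\cdot x_t$.*

1. *Ternary features, a $k$-score $w$, and budget $\delta(k)\,k^2\log(dT)$.*
2. *Ternary features, a $k$-sparse $w$, and budget $2^{\delta(k)k}\,\mathrm{polylog}(dT)$.*
3. *Features in $[-1,1]$, a $k$-score $w$, and budget $f(k)\,\mathrm{polylog}(dT)$.*

### Proof

Fix $K\ge3$ and a graph on $[n]$, with $n$ large in terms of $K$. We first build integer features that hide a random bit, and encode them for each setting at the end. Put
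$$q=\binom K2,\quad D=(16K)^4+8K,\quad m=\lceil n^{1/K}\rceil,\quad M=\lceil m^{1/8}\rceil,\quad U=[D]\times[m].$$
For each vertex $a$, choose once a set $\Gamma(a)\subset U$ containing one uniform element of each row $\{i\}\times[m]$. All these choices are independent. Let $h_a\in\mathbb Z^U$ be the indicator vector of $\Gamma(a)$.

To generate an example, draw a uniform bit $Y\in\{0,1\}$. At each position $u\in U^K$, independently, draw $q$ integers $r_P(u)$ with sum $Y$, one for each pair $P\subset[K]$. The first $q-1$ are independent with distribution
$$\nu(i)\propto(M-|i|)^2,\qquad|i|\le M,$$
and the last is determined by the sum.

An integer feature is specified by a pair $P=\{i<j\}$, an ordered edge $(a,a')$, and elements $u_l\in U$ for $l\notin P$. Its value is
$$X=\sum_{u_i\in\Gamma(a)}\ \sum_{u_j\in\Gamma(a')}r_P(u_1,\dots,u_K).$$
This is the inner product of the array $r_P$ with a tensor product, which we call the *pattern* of the feature. The pattern has $h_a$ in place $i$, $h_{a'}$ in place $j$, and unit vectors elsewhere. There are $O_K(n^2m^{K-2})$ integer features, and each satisfies $|X|\le Q:=qD^2M$.

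Suppose $a_1,\dots,a_K$ is a clique. For each $P=\{i<j\}$, take the features with edge $(a_i,a_j)$ and with $u_l\in\Gamma(a_l)$ for all $l\notin P$. These are $k_0=qD^{K-2}$ features, and their sum is
$$\sum_{u\in\Gamma(a_1)\times\dots\times\Gamma(a_K)}\ \sum_Pr_P(u)=D^KY. \tag{7}$$

For graphs with no clique we need three claims. They show that a few features reveal little about $Y$.

### Claim A: The hash has small integer inverses

*With probability $1-o(1)$, $\Gamma$ has the following property. For every $A\subseteq[n]$ with $|A|\le\sqrt m$, there are random vectors $(\chi_a)_{a\in A}$ in $\mathbb Z^U$ such that $\chi_a\cdot h_{a'}=\mathbf 1[a=a']$ for $a,a'\in A$, and*
$$\mathbb E\Big(\sum_{a\in A}|\chi_a(u)|\Big)^4\le2^4\quad\text{for every }u\in U.$$

Consider a nonempty $A$ with $|A|\le\sqrt m$. Suppose every $a\in A$ shares more than $8K$ elements of $\Gamma(a)$ with other members of $A$. Then at least $4K|A|$ of the $D|A|$ draws repeat an earlier draw. This has probability at most
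$$2^{D|A|}(|A|/m)^{4K|A|}\le(2^D/n^2)^{|A|}.$$
By a union bound, with probability $1-o(1)$ it happens for no such $A$.

By removing vertices one at a time, we can then order any such $A$ as $a_1,a_2,\dots$ so that at most $8K$ elements of $\Gamma(a_l)$ occur in earlier sets. Choose a pivot $p_l$ uniformly among the other elements of $\Gamma(a_l)$, independently for each $l$. There are at least $(16K)^4$ choices. Define vectors in $\mathbb Z^A$ by
$$\omega_l=e_{a_l}-\sum_{l'<l:\ p_{l'}\in\Gamma(a_l)}\omega_{l'} .$$
Set $\chi_a(p_l)=\omega_l(a)$, and let $\chi_a$ vanish off the pivots. No later pivot lies in $\Gamma(a_l)$, so $\chi_a\cdot h_{a_l}=\mathbf 1[a=a_l]$.

We show by induction that $\|\omega_l\|_1$ has $L^4$ norm at most $2$. Take one of the at most $8K$ elements of $\Gamma(a_l)$ that occur earlier. It can be the pivot only of the first vertex $a_{l'}$ whose set contains it. That event has probability at most $(16K)^{-4}$. It is independent of $\omega_{l'}$, which depends only on pivots before $p_{l'}$. By Minkowski's inequality, the $L^4$ norm is at most $1+8K\cdot(16K)^{-1}\cdot2=2$.

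### Claim B: A small shift changes the bit without changing the observation

*Suppose $\Gamma$ is as in Claim A and the graph has no $K$-clique. Fix at most $b\le\sqrt m/2$ integer features, and let $\mathcal U\subseteq U^K$ be the set of positions they involve. There are integer arrays $s_P$ such that:*

- *$\sum_Ps_P(u)=1$ for every $u$;*
- *$s_P$ is orthogonal to the pattern of each chosen feature with pair $P$;*
- *$\sum_{u\in\mathcal U}\sum_Ps_P(u)^4\le C_Kb$, where $C_K$ depends only on $K$.*

Let $A$ be the set of endpoints of the chosen features' edges. Take $K$ independent copies $\chi^1,\dots,\chi^K$ of the family in Claim A. Put $\pi_i=D\sum_{a\in A}\chi_a^i$, so that $(\mathbf 1-\pi_i)\cdot h_a=0$ for $a\in A$. Telescoping gives
$$\mathbf 1^{\otimes K}=\sum_{i=1}^K\pi_1\otimes\dots\otimes\pi_{i-1}\otimes(\mathbf 1-\pi_i)\otimes\mathbf 1^{\otimes(K-i)}+\sum_{(a_1,\dots,a_K)\in A^K}D^K\chi^1_{a_1}\otimes\dots\otimes\chi^K_{a_K}.$$

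Assign the $i$-th term of the first sum to any pair containing $i$. Assign each term of the second sum to a pair $\{i,j\}$ for which $(a_i,a_j)$ is not an edge. Such a pair exists because there is no clique. Every term is orthogonal to the chosen patterns of its pair. Let $s_P$ be the sum of the terms assigned to $P$. This gives the first two properties.

For the third, note that
$$\sum_P|s_P(u)|\le(K+1)\prod_{i=1}^K\Big(1+D\sum_{a\in A}|\chi_a^i(u_i)|\Big).$$
By independence and Claim A, the right side has fourth moment at most $(K+1)^4(1+2D)^{4K}$. Since $|\mathcal U|\le D^2b$, some outcome satisfies the third property.

### Claim C: Every prediction has noticeable loss

*In the setting of Claim B, suppose also that $C_Kb\le(M/2)^4$. For any $\Delta>0$, every prediction of $\Delta Y$ from the chosen features has expected squared loss at least*
$$\frac{\Delta^2}8\exp(-6C_Kb/M^2).$$

The *affinity* of two distributions $\mu,\mu'$ is $\sum\sqrt{\mu\mu'}$. It is multiplicative over products, and it does not decrease when the same map is applied to both.

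The normalizing constant of $\nu$ is $M(2M^2+1)/3$. Hence the squared $\ell_2$ distance between $\sqrt\nu$ and its shift by $1$ is at most $3/M^2$. For an integer $|s|\le M/2$, the triangle inequality shows that $\nu$ and its shift by $s$ have affinity at least
$$1-\frac{3s^2}{2M^2}\ge e^{-3s^2/M^2}.$$
On $\mathcal U$, Claim B gives $|s_P(u)|\le M/2$. It also gives $\sum s_P(u)^2\le C_Kb$, because the entries are integers.

Let $\mu_0$ and $\mu_1$ be the distributions of the observation given $Y=0$ and $Y=1$. Adding $s_P$ to each $r_P$ turns an example with $Y=0$ into one with $Y=1$ and the same observation. So $\mu_1$ and $\mu_0$ are the images, under one map, of a product of copies of $\nu$ and of its shift. Their affinity is therefore at least $\exp(-3C_Kb/M^2)$.

By Cauchy–Schwarz, $\sum\min(\mu_0,\mu_1)\ge\frac12\exp(-6C_Kb/M^2)$. Since $\hat y^2+(\hat y-\Delta)^2\ge\Delta^2/2$, the expected loss is at least $\frac{\Delta^2}4\sum\min(\mu_0,\mu_1)$.

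### Summary

We encode each integer feature $X$ as follows.

1. Use the $Q$ ternary features $\mathrm{sign}(X)\mathbf 1[|X|\ge l]$ for $l=1,\dots,Q$. Set $k=k_0Q$ and use weights $1/k$.
2. Use the signed binary digits of $X$. Set $k=k_0(\lfloor\log_2Q\rfloor+1)$ and give digit $l$ the weight $2^l/(2k_0Q)$.
3. Use the single feature $X/Q$. Set $k=k_0$ and use weights $1/k$.

The label is $\Delta Y$, with $\Delta=1/(q^2M)$ in settings 1 and 3, and half of that in setting 2. If there is a clique, put the stated weights on the features in (7). This gives a perfect predictor of the required kind. For large $n$, we have $\Delta\ge1/n$ and there are fewer than $n^3$ features. Pad them with zeros to $d=n^3$.

Suppose a learner as in the theorem exists. Choose $T=n^{C_0}$, with $C_0\ge7$ depending only on the learner, so that its loss bound is at most $Tn^{-3}/20$. Run it on independent examples. Report a clique exactly when its total loss is at most $Tn^{-3}/2$.

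If there is a clique, Markov's inequality shows that we are right with probability at least $9/10$.

Suppose there is none. In all three settings the budget satisfies $b=o(M^2\log n)$. In setting 1 this holds because $k=\Theta_K(M)$, and in the other two because $b=n^{o(1)}$. Reading $b$ encoded features reveals at most $b$ integer features, and the size conditions of Claims B and C hold for large $n$. So, when $\Gamma$ is as in Claim A, each round has conditional expected loss at least $n^{-2-o(1)}\ge n^{-3}$. By Azuma's inequality we are right with probability $1-o(1)$.

The running time is $O_K(n^C)$ with $C$ independent of $K$. This contradicts the Clique hypothesis. ∎

## 5 Costly features

In the model of Zolghadr et al. ([10]) there is no budget, and the learner pays for each feature it reads. It is argued in [1] that an efficient learner cannot match the loss plus the bill of the best predictor. We determine how much larger its bill must be for scores, when all features have the same price $c\in(0,1]$.

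A $k$-score pays at most $ck$ per round. Say that a learner has *markup* $\mu$ if, for some fixed $\alpha>0$ and every $c$, whenever the features are ternary and a $k$-score $w$ fits the labels,
$$\mathbb E\big[\hat L+c\cdot(\text{number of features read})\big]\le\mathbb EL(w)+\mu\,ckT+\mathrm{poly}(d)T^{1-\alpha}.$$

**Theorem 5.1** *There is an efficient learner with markup $O(k\log T)$. Under the Clique hypothesis, there is none with markup $\delta(k)\,k\log(dT)$ for any $\delta(k)\to0$.*

*Proof.* The first statement follows from part 1 of Theorem 2.2.

For the second, use setting 1 of Section 4. Put $b=\lceil40\mu k\rceil+1$, which is $o(M^2\log n)$, and set the price to $c=n^{-3}/b$. Choose $T$ as before. Report a clique exactly when the total of losses and payments is at most $Tn^{-3}/2$.

If there is a clique, the expected total is at most $Tn^{-3}(1/40+1/20)$. By Markov's inequality we err with probability at most $3/20$.

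If there is none, suppose $\Gamma$ is as in Claim A. A round that reads more than $b$ features pays at least $n^{-3}$. Any other round has conditional expected loss at least $n^{-3}$, by Claim C. A round costs at most $4+cd\le5$, so Azuma's inequality shows that we err with probability $o(1)$. This again contradicts the Clique hypothesis. ∎
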